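\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{definition}
\newtheorem{note}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\title{\bf Backstepping with unbounded input-dependent perturbations: limits of smooth and of semialgebraic feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Shiromoto, Andrieu and Prieur adapted backstepping to perturbations that depend on the input but are bounded uniformly in it. We study how far this can be pushed with static feedback. In their setting, the unmatched perturbation may grow sublinearly in the input, and the Lyapunov inequality need only hold on a bounded interval of inputs, which cannot be shrunk by any constant factor. We then consider integrator chains of any length in which each perturbation is bounded by a maximum of nonlinear gains of all the states and of the input. The diagonal gains are assumed superlinear at infinity, and the non-triangular gains of higher order at the origin. One smooth feedback globally stabilizes all these plants if an explicit loop gain is less than one. If the loop gain exceeds one, or equals one and is attained, one of the plants has no continuous global stabilizer. Finally, for a family with a quadratic nonlinearity, smooth feedback tolerates all input exponents below one. In the same family, no continuous semialgebraic feedback robustly keeps solutions bounded when all exponents exceed those of homogeneous domination.
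\end{abstract}

\section{Introduction}

Backstepping builds a stabilizer one integrator at a time. It tolerates perturbations of arbitrary growth as long as their bounds have a triangular structure \cite{FK,KKK}. Stein Shiromoto, Andrieu and Prieur \cite{SAP,SAP2} considered perturbations that also depend on the input $u$. They designed a continuous controller that practically stabilizes a compact set, and joined it to a local stabilizer by hysteresis. All their estimates on the perturbations are required uniformly in $u$. The reason is that a backstepping controller has to dominate the derivative of the virtual control, and a perturbation growing with $u$ feeds this effort back into the earlier equations.

Some unbounded non-triangular terms can be handled by scaling \cite{KK} or by homogeneous domination \cite{APA,PQ}. These methods give sufficient conditions. In the homogeneous approach, the admissible growth is fixed by counting degrees. If the first equation of a chain of $n$ integrators contains $x_1^2$, then $x_j$ has degree $j$ and $u$ has degree $n+1$. A term $|u|^p$ in the $i$-th equation is then negligible at infinity when $p<(i+1)/(n+1)$.

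We show that the derivative of the virtual control need not enter the growth conditions at all. Large inputs can be confined to short pulses, and a smooth static feedback can produce these pulses. What limits such a feedback is the possibility that the perturbations create an equilibrium. This leads to three results.
\begin{itemize}
\item Proposition \ref{prop} gives the practical stabilization result of \cite{SAP} under much weaker assumptions, and shows that the constant in the main one is optimal.
\item Theorem \ref{main} treats chains of any length with non-triangular bounds. Under Assumptions \ref{as:zero} and \ref{as:inf} below, a cyclic small-gain condition decides whether a robust continuous global stabilizer exists, except in one borderline case. When the condition holds the stabilizer is smooth, and neither hysteresis nor the inclusion assumption of \cite{SAP} is needed.
\item Theorem \ref{tame} gives, in each dimension $n\ge2$, a family for which smooth feedback tolerates all exponents below $1$, while continuous semialgebraic feedback cannot exceed all the exponents $(i+1)/(n+1)$ at once. No formula made of polynomials, rational powers and saturations can therefore replace the construction given here.
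\end{itemize}

To our knowledge these results are new. Cyclic small-gain conditions, and the elimination of one index at a time, are classical in the stability analysis of networks \cite{DRW,JTP,LHJ}. There the gains describe stable subsystems. Here they are open-loop bounds, and the condition decides the existence of a controller. The obstruction in Theorem \ref{main} is a degree argument in the tradition of \cite{Brockett,KZ}; see \cite{DP,PP} for other global obstructions to static feedback. The positive results rest on Lemma \ref{blend}, which blends two feedback laws even though the intermediate inputs may increase the Lyapunov function. Its transverse switching surfaces are reminiscent of patchy feedbacks \cite{AB} and of Thurston's jiggling \cite{Thurston}.

Section \ref{sec:problem} describes the systems and the controllers. The results are stated in Section \ref{sec:main} and applied to examples in Section \ref{sec:ex}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} concludes.

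\section{Problem statement}\label{sec:problem}

The system studied in \cite{SAP} is
\begin{equation}\label{eq:sap}
\dot z=f_1(x)+h_1(x,u),\qquad \dot y=f_2(x)u+h_2(x,u),
\end{equation}
where $x=(z,y)\in\R^{n-1}\times\R$, $u\in\R$, the data are locally Lipschitz, and $f_2$ never vanishes. To iterate the design, we also consider the chain
\begin{equation}\label{eq:chain}
\dot x_i=x_{i+1}+h_i(x,u),\quad 1\le i\le n,\qquad x_{n+1}:=u .
\end{equation}
We write $\sat_c(t)=\max\{-c,\min\{t,c\}\}$ for $c\ge0$. The closed unit ball is $\B$, and the canonical basis is $\be_1,\dots,\be_n$.

\subsection{Assumptions}

A \emph{gain} is a locally Lipschitz nondecreasing function from $[0,\infty)$ to itself that vanishes at $0$. It may be identically zero. Given gains $\gamma_{ij}$, $1\le i\le n$, $1\le j\le n+1$, a perturbation $h$ in \eqref{eq:chain} is \emph{admissible} if it is locally Lipschitz and
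\begin{equation}\label{eq:bound}
|h_i(x,u)|\le b_i(x,u):=\max_{1\le j\le n+1}\gamma_{ij}(|x_j|),\qquad 1\le i\le n .
\end{equation}
The triangular case is $\gamma_{ij}=0$ for $j>i$. We keep this structure only to first order at the origin.

\begin{assumption}\label{as:zero}
For $j>i$, $\gamma_{ij}(s)/s\to0$ as $s\to0$.
\end{assumption}

We also ask that the class contain superlinear triangular terms, of any growth rate.

\begin{assumption}\label{as:inf}
For each $i$, $\gamma_{ii}(s)/s\to\infty$ as $s\to\infty$.
\end{assumption}

The variable $x_v$ controls the equation of index $v-1$, where it competes with the terms $\gamma_{v-1,j}(|x_j|)$. This suggests the following definition.

\begin{dfn}
A \emph{cycle} is a sequence $\sigma=(v_1,\dots,v_m)$, $m\ge1$, of distinct elements of $\{2,\dots,n+1\}$. Its gain is
\[
\gamma_\sigma=\gamma_{v_1-1,v_2}\circ\gamma_{v_2-1,v_3}\circ\dots\circ\gamma_{v_m-1,v_1},
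\]
which means $\gamma_{v_1-1,v_1}$ if $m=1$. The \emph{loop gain} is
\[
g=\max_\sigma\ \sup_{s>0}\ \gamma_\sigma(s)/s\ \in[0,\infty].
\]
\end{dfn}

\subsection{Class of controllers}

A \emph{feedback} is a static, time-invariant law $u=k(x)$ with $k:\R^n\to\R$. Smooth means $C^\infty$. A feedback is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

A nonempty compact set is \emph{globally asymptotically stable} (GAS) if it is Lyapunov stable and every maximal solution is forward complete and converges to it. Solutions need not be unique. For a locally bounded discontinuous $k$ and a plant affine in $u$, we use Krasovskii solutions: $k(x)$ is replaced by $\bigcap_{\delta>0}\overline{\mathrm{co}}\,k(x+\delta\B)$.

\section{Main results}\label{sec:main}

We start with one step of backstepping. As in \cite{SAP}, let $V_1:\R^{n-1}\to[0,\infty)$ be $C^1$, proper and positive definite, and let $\varphi_1:\R^{n-1}\to\R$ be $C^1$ with $\varphi_1(0)=0$. Let $\Psi:\R^n\to[0,\infty)$ be continuous, let $M\ge0$, and set
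\[
\A=\{(z,y):V_1(z)\le M,\ y=\varphi_1(z)\}.
\]

\begin{prop}\label{prop}
Assume that system \eqref{eq:sap} satisfies the following.
\begin{enumerate}[(i)]
\item $|h_2(x,u)|\le\Psi(x)$ for all $(x,u)$.
\item $h_1(x,u)=o(|u|)$ as $|u|\to\infty$, locally uniformly in $x$.
\item $\nabla V_1(z)\cdot\big(f_1(x)+h_1(x,u)\big)<0$ whenever $V_1(z)>M$, $y=\varphi_1(z)$ and $|f_2(x)u|\le\Psi(x)$.
\end{enumerate}
Then, for each $a>0$, some smooth feedback makes a compact subset of $\A+a\B$ GAS.

For every $\kappa\in(0,1)$, this becomes false if $\Psi$ is replaced by $\kappa\Psi$ in (iii). There is then a planar example in which no continuous feedback makes any compact set GAS.
\end{prop}

Assumption 2 of \cite{SAP} implies (i)--(iii). It requires the inequality in (iii) for all $u\in\R$, together with $|h_1|\le\Psi$ and $|\partial_yh_1|\le\Psi$.

The interval of inputs in (iii) does not involve $\nabla\varphi_1$. Because of this, the step can be iterated without loss.

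\begin{thm}\label{main}
Consider \eqref{eq:chain}--\eqref{eq:bound} under Assumptions \ref{as:zero} and \ref{as:inf}.
\begin{enumerate}[(a)]
\item If $g<1$, there is a smooth feedback, linear near the origin, that makes the origin GAS for every admissible $h$. The closed loops have a common smooth strict Lyapunov function.
\item If $\gamma_\sigma(s)\ge s$ for some cycle $\sigma$ and some $s>0$, there is an admissible $h$ for which no continuous feedback makes the origin GAS. If this inequality holds for arbitrarily large $s$, then for the same $h$ no continuous feedback makes any compact set GAS.
\item If the cycle in (b) does not contain $n+1$, then $h$ can be chosen independent of $u$, and the conclusions of (b) extend to all locally bounded feedbacks with Krasovskii solutions.
\end{enumerate}
\end{thm}

The feedback in (a) depends only on the gains, whereas the feedbacks excluded in (b) and (c) may depend on $h$. The only case left undecided is that in which $g=1$ and no cycle attains this value.

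The last result compares smooth and semialgebraic feedback. Let $n\ge2$ and $p_1,\dots,p_{n-1}\in(0,1)$. Take
\begin{equation}\label{eq:family}
\gamma_{11}(s)=s^2,\qquad \gamma_{i,n+1}(s)=\min\{s^2,s^{p_i}\}\quad(1\le i<n),
\end{equation}
and let all other gains be zero.

\begin{thm}\label{tame}
Consider \eqref{eq:chain}--\eqref{eq:bound} with the gains \eqref{eq:family}.
\begin{enumerate}[(a)]
\item Some smooth feedback makes the origin GAS for every admissible $h$.
\item If $p_i<\frac{i+1}{n+1}$ for all $i$, some $C^1$ semialgebraic feedback makes a fixed compact set GAS for every admissible $h$.
\item If $p_i>\frac{i+1}{n+1}$ for all $i$, then for every continuous semialgebraic feedback there is an admissible $h$ such that the closed loop has an unbounded forward solution.
\end{enumerate}
\end{thm}

Item (b) is the usual domination argument \cite{APA}. It is included to show that the thresholds in (c) cannot all be lowered.

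Here is the idea of the construction. Let $V_0$ be the usual backstepping Lyapunov function. Near the surface $y=\varphi_1(z)$, moderate inputs decrease $V_0$. Away from it, very large inputs do. A continuous feedback must also take the values in between, and these may increase $V_0$. However, they all move $y$ in the same direction, so they all cross a nearly horizontal surface transversally. We pass from moderate to large inputs in thin layers around such surfaces, and we add to $V_0$ a low and steep step across each layer.

\section{Illustration}\label{sec:ex}

Consider first the example of \cite{SAP}, with $\theta>0$:
\[
\dot x_1=x_1+x_2+\theta\,[x_1^2+(1+x_1)\sin u],\qquad \dot x_2=u .
\]
Since $h_2=0$, we may take $\Psi=0$, and (iii) concerns only $u=0$. It holds with $V_1=x_1^2$, $\varphi_1=-2x_1-\theta x_1^2$ and $M=0$. By Proposition \ref{prop}, a smooth feedback places the attractor in any prescribed neighborhood of the origin. The linearization is controllable. Hence the two-mode hysteresis of \cite{SAP}, used with this feedback, globally stabilizes the origin for every $\theta>0$. In \cite{SAP}, $\theta$ has to be small.

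The next example exhibits the threshold of Theorem \ref{main}. Let $n=2$, $\theta>0$, and
\begin{equation}\label{eq:planar}
b_1=\max\big\{x_1^2,\ \theta\min\{u^2,\sqrt{|u|}\}\big\},\qquad b_2=x_2^2 .
\end{equation}
The nonzero cycle gains are $\theta\min\{s^4,s\}$ and $\theta^2\min\{s^4,s\}$. So a robust continuous global stabilizer exists if and only if $\theta<1$. For $\theta\ge1$, the proof of Theorem \ref{main}(b) shows that no continuous feedback makes a compact set GAS for the plant
\begin{equation}\label{eq:dz2}
\dot x_1=x_2-\sat_{b_1(x,u)}(x_2),\qquad \dot x_2=u-\sat_{x_2^2}(u).
\end{equation}

This failure is not due to a lack of controllability. The linearization of \eqref{eq:dz2} is the double integrator, and three constant inputs steer any state to the origin. A large input freezes $x_1$ and brings $x_2$ to $-\sign(x_1)(1+x_1^2)$. The input $u=0$ then freezes $x_2$ and brings $x_1$ to $0$. A last large input brings $x_2$ to $0$. Thus \eqref{eq:dz2} is globally asymptotically controllable, and every such system has a hybrid global stabilizer \cite{PGT}.

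\begin{note}
Assumption \ref{as:inf} cannot simply be dropped from Theorem \ref{main}(a), and Theorem \ref{tame}(a) fails for $n=2$, $p_1=1$. In that case the gains \eqref{eq:family} have $g=0$, but $|2x_1-u/2|\le b_1+4$. With $h_1=\sat_{b_1}(2x_1-u/2)$, the variable $w=x_1+x_2/2$ satisfies $\dot w\ge2w-4$ for every input.
\end{note}

\section{Proofs}\label{sec:proofs}

\subsection{Blending two feedback laws}

Let $H:\R^n\times\R\times\R^n\to\R$ be continuous, and subadditive and positively homogeneous in its last argument. In the applications, $H(x,u,p)$ is the largest possible value of $p\cdot\dot x$. We say that $u$ is \emph{good for $V$ at $x$} if $H(x,u,\nabla V(x))<0$. For $V$ of class $C^1$, this is an open condition on $(x,u)$.

\begin{lem}\label{blend}
Let $X,Y\subset\R^n$ be closed, let $\Omega\supset Y$ be open, and let $V_0$ be $C^1$. Let $k_0:\R^n\to\R$ and $k_1:\Omega\to\R$ be continuous, and let $I(x)$ be the segment with ends $k_0(x)$ and $k_1(x)$. Assume that
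\begin{enumerate}[1.]
\item $k_0$ is good for $V_0$ on $X\setminus Y$, and $k_1$ is good for $V_0$ on $\Omega$;
\item for each $x\in\Omega$ there is $p$ such that $H(x,u,p)<0$ for all $u\in I(x)$.
\end{enumerate}
Then, for each $\varepsilon>0$, there are a smooth $\psi:\R^n\to[0,\varepsilon]$ and a continuous feedback $k$ that is good for $V_0+\psi$ on $X$. Outside a closed set contained in $\Omega$, $\psi=0$ and $k=k_0$.
\end{lem}

\begin{proof}
\emph{Cells.} Let $c\in Y$. The vectors $p$ satisfying condition 2 at $c$ form a nonempty open cone, which contains a basis. After scaling, we get a basis $p^1,\dots,p^n$ and a closed ball $K\subset\Omega$, with center $c$ and radius at most $1$, such that
\begin{equation}\label{eq:transv}
H(x,u,p^j)\le-1\qquad(x\in K,\ u\in I(x),\ 1\le j\le n).
\end{equation}
For small $r>0$, the cell $\{x:|p^j\cdot(x-c)|\le r\text{ for all }j\}$ lies in the interior of $K$.

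Cover each compact set $Y\cap\{l\le|x|\le l+1\}$, $l=0,1,\dots$, by the interiors of finitely many cells. This gives cells $P_m$, $m\ge1$, with data $c_m,p^j_m,r_m,K_m$, and the family $(K_m)$ is locally finite. Let $P=\bigcup P_m$ and $P^\circ=\bigcup\operatorname{int}P_m$. Then $P$ is closed and $P^\circ\supset Y$. By compactness there is $\mu_m\in(0,1]$ such that
\begin{equation}\label{eq:margin}
\begin{aligned}
H(x,k_1(x),\nabla V_0(x))&\le-\mu_m&&\text{on }K_m,\\
H(x,k_0(x),\nabla V_0(x))&\le-\mu_m&&\text{on }(K_m\cap X)\setminus P^\circ .
\end{aligned}
\end{equation}

\emph{Steps.} Let $\vartheta:\R\to[0,1]$ be smooth and nondecreasing, with $\vartheta'(0)=1$. Let $\chi_m:\R^n\to[0,1]$ be smooth, equal to $1$ on $P_m$, and supported in the interior of $K_m$. For $w_m,\tau_m>0$, set
\[
\psi_m(x)=w_m\,\chi_m(x)\sum_{j=1}^n\sum_{\pm}\vartheta\Big(\frac{p^j_m\cdot(x-c_m)\pm r_m}{\tau_m}\Big).
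\]
Let $L_m$ bound both $|H(x,u,\nabla\chi_m(x))|$ and $|H(x,u,\nabla V_0(x))|$ for $x\in K_m$ and $u\in I(x)$. The gradient of $\psi_m$ is a nonnegative combination of $\nabla\chi_m$ and the $p_m^j$. The coefficient of $\nabla\chi_m$ is at most $2nw_m$. On $\partial P_m$, the coefficient of some $p_m^j$ is at least $w_m/\tau_m$. By \eqref{eq:transv}, for $u\in I(x)$,
\begin{equation}\label{eq:step}
H(x,u,\nabla\psi_m(x))\le
\begin{cases}
2nw_mL_m,&x\in K_m,\\
2nw_mL_m-w_m/\tau_m,&x\in\partial P_m .
\end{cases}
\end{equation}
First choose $w_m$ with $2nw_m\le2^{-m}\varepsilon$ and $2nw_mL_m\le2^{-m-1}\mu_m$. Then choose $\tau_m$ with $w_m/\tau_m>L_m+1$. The locally finite sum $\psi=\sum\psi_m$ is smooth, with values in $[0,\varepsilon]$. Put $V=V_0+\psi$.

At a point $x\in\bigcup K_m$, the terms $2nw_mL_m$ with $x\in K_m$ add up to at most $\frac12\max\{\mu_m:x\in K_m\}\le\frac12$. By \eqref{eq:margin}, \eqref{eq:step} and subadditivity, the following inputs are therefore good for $V$:
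\begin{itemize}
\item $k_1(x)$, for $x\in\Omega$;
\item $k_0(x)$, for $x\in X\setminus P^\circ$;
\item every $u\in I(x)$, for $x\in\bigcup\partial P_m$.
\end{itemize}

\emph{Feedback.} Let $T$ be the open set of points $x\in\Omega$ at which all of $I(x)$ is good for $V$. It contains every $\partial P_m$, so $P\cup T=P^\circ\cup T$ is an open neighborhood of $P$. Take a continuous $\beta:\R^n\to[0,1]$, equal to $1$ on $P$ and supported in $P\cup T$. Set $k=k_0+\beta(k_1-k_0)$ on $\Omega$, and $k=k_0$ elsewhere. Then $k=k_1$ on $P$, $k(x)\in I(x)$ on $T$, and $k=k_0$ outside $P\cup T$. Hence $k$ is good for $V$ on $X$.
\end{proof}

We use Lemma \ref{blend} in the following form, where $e$ stands for the backstepping error.

\begin{lem}\label{onestep}
Let $S\subset X$ be closed subsets of $\R^n$, and let $W\supset S$ be open. Let $V_0$ be $C^1$, let $e$ and $U\ge0$ be continuous functions on $\R^n$, and let $\lambda>0$. Assume the following, where ``good'' refers to $V_0$.
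\begin{enumerate}[(A)]
\item If $x\in W$ and $|u|\ge U(x)$, then $H(x,u,-u\,\be_n)<0$.
\item Where $e(x)\ne0$, the input $-L\sign e(x)$ is good for all large $L$, locally uniformly in $x$.
\item If $x\in S$ and $e(x)=0$, every $u$ with $|u|\le U(x)$ is good.
\item If $x\in X\setminus S$, the input $-\sat_{U(x)}(\rho\,e(x))$ is good for every $\rho\ge\lambda$.
\end{enumerate}
Then, for each $\varepsilon>0$, there are a smooth $\psi:\R^n\to[0,\varepsilon]$ and a continuous feedback $k$ that is good for $V_0+\psi$ on $X$. Outside a closed set contained in $W$, $\psi=0$ and $k=-\sat_U(\lambda e)$.
\end{lem}

\begin{proof}
Let $Y$ be the set of $x\in S$ at which some $u$ with $|u|\le U(x)$ is not good. It is closed, and $e\neq0$ on $Y$ by (C). Take a continuous $\zeta\ge0$, equal to $1$ on $Y$ and supported in $W\cap\{e\ne0\}$. Set $\rho=\lambda+\zeta U/|e|$, with $\rho=\lambda$ where $e=0$. The feedback $k_0=-\sat_U(\rho e)$ is good on $X\setminus Y$, by (D) and the definition of $Y$.

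The open set $\Omega=\{x\in W:\rho|e|>U\}$ contains $Y$. On it, $e\ne0$ and $k_0=-U\sign e$. By (B) and a partition of unity, there is a continuous $L\ge U$ on $\Omega$ such that $k_1=-L\sign e$ is good. By (A), condition 2 of Lemma \ref{blend} holds with $p=\sign(e(x))\,\be_n$. That lemma gives the result.
\end{proof}

Two standard facts will be used with Lemma \ref{onestep}.

\emph{Choice of $U$.} Let $B\ge0$ be continuous, and suppose that all $u$ with $|u|\le B(x)$ are good at each point $x$ of a closed set $Z$. Then the same holds for some continuous $U>B$. Indeed, the acceptable values of $U(x)$ form a nonempty interval, and each of them remains acceptable near $x$. A partition of unity gives $U$.

\emph{Smoothing.} If a continuous $k$ is good on a closed set $X$, its graph lies in the open set $\{(x,u):x\notin X\text{ or }u\text{ is good at }x\}$. This set therefore contains the graph of a smooth function. If $k$ is already smooth near the origin, it can be left unchanged on a neighborhood of the origin.

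\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Replacing $u$ by $-u$ if necessary, assume $f_2>0$. Let $H(x,u,p)$ be the scalar product of $p$ with the right-hand side of \eqref{eq:sap}. Put $e=y-\varphi_1(z)$ and $V_0=V_1+e^2/\varepsilon$. As $\varepsilon\downarrow0$, the compact sets $\{V_0\le M+2\varepsilon\}$ decrease to $\A$. Fix $\varepsilon$ so that this set lies in $\A+a\B$.

Take $S=X=\{V_0\ge M+\varepsilon\}$, $W=\R^n$ and $\lambda=1$. On $S\cap\{e=0\}$ we have $V_1>M$ and $\nabla V_0=(\nabla V_1,0)$. By (iii), all $u$ with $|u|\le\Psi/f_2$ are good there. So there is a continuous $U>\Psi/f_2$ that satisfies (C). Condition (A) follows from (i). By (i) and (ii),
\[
H(x,u,\nabla V_0(x))=2e f_2(x)u/\varepsilon+o(|u|)
\]
as $|u|\to\infty$, locally uniformly in $x$. This gives (B), and (D) is empty.

Lemma \ref{onestep} and smoothing give a smooth feedback under which the proper function $V=V_0+\psi$ has a negative derivative on $X$. Since $X\supset\{V\ge M+2\varepsilon\}$, the compact set $\{V\le M+2\varepsilon\}\subset\A+a\B$ is GAS.

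For the second assertion, take \eqref{eq:dz2} with $\theta=1$. Set $f_1=y$, $f_2=1$, $\Psi=y^2$, $V_1=z^2$ and $\varphi_1=-2z-2z^3$. Conditions (i) and (ii) hold. If $z\ne0$, $y=\varphi_1(z)$ and $|u|\le\kappa y^2$, then $|h_1|\le\max\{z^2,\sqrt\kappa\,|y|\}<|y|$, so $z\dot z<0$. Thus the weakened (iii) holds for every $M\ge0$. On the other hand, $\gamma_{(2,3)}(s)=s$ for $s\ge1$, and \eqref{eq:dz2} is the plant used in the proof of Theorem \ref{main}(b) below. So no continuous feedback makes a compact set GAS.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Proof of (a)]
Let
\[
H(x,u,p)=\sum_{i=1}^n\big(p_ix_{i+1}+|p_i|\,b_i(x,u)\big).
\]
We prove the following statement by induction on $n$. It implies (a).
\begin{quote}
There are a smooth, proper, positive definite $V$ and a smooth $\varphi$ that is good for $V$ at every $x\neq0$. Near the origin, $V$ is a quadratic form, $\varphi$ is linear, and $H(x,\varphi(x),\nabla V(x))\le-c|x|^2$ for some $c>0$.
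\end{quote}
Write $x=(z,y)$ with $y=x_n$. The argument below includes the case $n=1$, where $z$ is absent, Step 1 is skipped and $V_1=\varphi_1=0$. Set
\[
B(x)=\max_{j\le n}\gamma_{nj}(|x_j|),\qquad \omega=\max_{i\le n}\gamma_{i,n+1}.
\]

\emph{Step 1: elimination of the input.} Consider the chain of length $n-1$ with state $z$, input $y$ and gains
\[
\tilde\gamma_{ij}=\max\{\gamma_{ij},\ \gamma_{i,n+1}\circ\gamma_{nj}\},\qquad i\le n-1,\ j\le n .
\]
These gains satisfy Assumptions \ref{as:zero} and \ref{as:inf}.

Their loop gain is at most $g$. To see this, fix $s$ and a cycle of the reduced chain. Its gain at $s$ is a composition of original gains along a closed sequence of indices, obtained from the cycle by inserting $n+1$ in some places. The part between two consecutive occurrences of $n+1$ is an original cycle, whose gain is at most the identity. By monotonicity, deleting this part does not decrease the composition. After all such deletions an original cycle remains, so the value is at most $gs$.

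Let $\tilde b_i$ and $\tilde H$ be the bounds and the function $H$ of the reduced chain. Let $V_1,\varphi_1$ be given by the induction hypothesis. For $i<n$,
\begin{equation}\label{eq:compare}
\begin{aligned}
b_i(x,u)&\le\tilde b_i(z,y)&&\text{if }|u|\le B(x),\\
b_i(x,u)&\le\tilde b_i(z,y)+\omega(|u|)&&\text{for all }u .
\end{aligned}
\end{equation}

\emph{Step 2: moderate and large inputs.} Put $e=y-\varphi_1(z)$ and $V_0=V_1+e^2$. If $x\ne0$ and $e=0$, then $z\ne0$, and \eqref{eq:compare} gives
\begin{equation}\label{eq:graph}
H(x,u,\nabla V_0(x))\le\tilde H(z,\varphi_1(z),\nabla V_1(z))<0\qquad\text{for }|u|\le B(x).
\end{equation}

For $i<n$, let $D=\gamma_{nn}\circ\dots\circ\gamma_{i+1,i+1}$. The cycle that goes from $i+1$ to $n+1$ and then descends one index at a time has gain $\gamma_{i,n+1}\circ D$. So $\gamma_{i,n+1}(D(s))\le s$. Since $D$ is continuous and $D(s)/s\to\infty$, we get $\gamma_{i,n+1}(t)=o(t)$ as $t\to\infty$. The cycle $(n+1)$ gives $\gamma_{n,n+1}(t)\le gt$. Therefore, as $|u|\to\infty$ and locally uniformly in $x$,
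\begin{equation}\label{eq:large}
H(x,u,\nabla V_0(x))\le2eu+2g|e||u|+o(|u|).
\end{equation}
Moreover,
\begin{equation}\label{eq:sign}
|u|>B(x)\quad\Longrightarrow\quad b_n(x,u)<|u| .
\end{equation}

\emph{Step 3: near the origin.} For small $x$, the maps $\nabla V_1$ and $\varphi_1$ are linear, and $|x|$ is comparable to $|z|+|e|$. Since the gains are locally Lipschitz,
\[
\tilde H(z,y,\nabla V_1(z))\le-c|z|^2+C|z||e|,\qquad b_i(x,u)\le C|x|+\omega(|u|).
\]
Write $\nabla V_0=(\nabla V_1,0)+2e\nabla e$. Subadditivity and \eqref{eq:compare} give, with a larger $C$, for small $x$ and all $u$,
\[
H(x,u,\nabla V_0(x))\le-c|z|^2+C|e||x|+2eu+C|x|\,\omega(|u|).
\]
Choose $\lambda>0$ and $c'>0$ so that $-c|z|^2+C|e||x|-2\lambda e^2\le-2c'|x|^2$ for small $x$. Then choose $\Lambda$ so that $\Lambda|x|>\max\{\lambda|e|,B(x)\}$ for small $x\ne0$. By Assumption \ref{as:zero}, $\omega(\Lambda|x|)=o(|x|)$. So there is $r>0$ such that, on $0<|x|\le2r$, all these properties hold and
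\begin{equation}\label{eq:local}
|u|\le\Lambda|x|,\quad eu\le-\lambda e^2\quad\Longrightarrow\quad H(x,u,\nabla V_0(x))\le-c'|x|^2 .
\end{equation}

\emph{Step 4: blending.} By \eqref{eq:graph}, there is a continuous $U_0>B$ such that all $u$ with $|u|\le U_0(x)$ are good for $V_0$ on $\{e=0,\ |x|\ge r\}$. Let $U$ be continuous, equal to $\Lambda|x|$ for $|x|\le r$, equal to $U_0$ for $|x|\ge2r$, and a convex combination of the two in between. Then $U>B$ away from the origin.

Take $S=\{|x|\ge r\}$, $X=\{|x|\ge r/2\}$ and $W=\{|x|>r/2\}$ in Lemma \ref{onestep}. Condition (A) follows from \eqref{eq:sign}. Condition (B) follows from \eqref{eq:large} and $g<1$. Condition (C) follows from the choice of $U_0$ and from \eqref{eq:local} with $e=0$. Condition (D) follows from \eqref{eq:local}, because $\lambda|e|\le U=\Lambda|x|$ on $X\setminus S$.

We obtain a smooth function $V=V_0+\psi\ge V_0$ and a continuous $k$ that is good for $V$ on $X$. On a neighborhood of $\{|x|\le r/2\}$ we have $V=V_0$ and $k=-\lambda e$, and \eqref{eq:local} applies there. Since $k$ is smooth on this neighborhood, it can be smoothed without being changed on $\{|x|\le r/2\}$. This gives $\varphi$ and completes the induction.
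\end{proof}

For (b) and (c) we use two known results.
\begin{itemize}
\item Let a compact set $K$ be GAS for an upper semicontinuous differential inclusion on $\R^n$ with nonempty compact convex values. Then there is a smooth proper $V\ge0$ whose derivative along every velocity of the inclusion is negative outside $K$ \cite{TP}.
\item If a smooth proper $V\ge0$ has no critical point in $\{|x|\ge R\}$, then $\nabla V$ has degree $1$ on the sphere $|x|=R$ \cite{Amann,KZ}.
\end{itemize}

\begin{proof}[Proof of (b)]
Take $h_i=-\sat_{b_i(x,u)}(x_{i+1})$, which is admissible. Then $\dot x_i$ vanishes if $|x_{i+1}|\le b_i(x,u)$, and has the sign of $x_{i+1}$ otherwise. The plant is at rest exactly on
\[
E=\{(x,u)\in\R^{n+1}:|x_{i+1}|\le b_i(x,u)\text{ for all }i\},
\]
a set invariant under sign changes of the coordinates. Suppose that a continuous $k$ makes a compact set $K$ GAS, and let $F$ be the closed-loop vector field.

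\emph{Step 1: $k$ changes sign along the first axis.} By the two quoted results,
\begin{equation}\label{eq:degree}
\begin{gathered}
F\text{ has no zero outside }K,\text{ and its degree on}\\
\text{the sphere }|x|=R\text{ is }(-1)^n\text{ whenever }K\subset\{|x|<R\}.
\end{gathered}
\end{equation}
Let $G(x)=(x_2,\dots,x_n,k(x))$. Each nonzero component of $F$ has the sign of the same component of $G$. So the linear homotopy from $F$ to $G$ has no zero on such a sphere, and $G/|G|$ maps this sphere onto the unit sphere. The values $\pm\be_n$ can be taken only at the points $\pm R\be_1$. Hence
\begin{equation}\label{eq:opposite}
k(R\be_1)\,k(-R\be_1)<0 .
\end{equation}
If $K=\{0\}$, letting $R\to0$ gives $k(0)=0$.

\emph{Step 2: a path in $E$.} Let $\sigma=(v_1,\dots,v_m)$ and $s>0$ satisfy $\gamma_\sigma(s)\ge s$, and put $v_{m+1}=v_1$. Define $\xi\in[0,\infty)^{n+1}$ by
\[
\xi_{v_1}=s,\qquad \xi_{v_l}=\gamma_{v_l-1,v_{l+1}}(\xi_{v_{l+1}})\quad(l=m,\dots,2),
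\]
the other coordinates being zero. Then $\xi\in E$ and $\xi_1=0$. The gains $\gamma_{ii}$ are unbounded. So we can choose successively $\eta_{n+1},\dots,\eta_1$ with $\eta_j\ge\xi_j$ and $\eta_{i+1}\le\gamma_{ii}(\eta_i)$, and with $R:=\eta_1$ so large that $K\subset\{|x|<R\}$.

Start from $(R,0,\dots,0)\in\R^{n+1}$ and move one coordinate at a time.
\begin{enumerate}[1.]
\item Raise $x_j$ from $0$ to $\eta_j$, for $j=2,\dots,n+1$ in this order.
\item Lower $x_j$ from $\eta_j$ to $\xi_j$, for $j=n+1,\dots,2$ in this order.
\item Move $x_1$ from $R$ to $-R$.
\item Undo stages 2 and 1, keeping $x_1=-R$.
\end{enumerate}
This path stays in $E$. In stage 1, $x_{i+1}\le\gamma_{ii}(x_i)$ for all $i$. While $x_j$ is lowered in stage 2, this still holds for $i+1\le j$. For $i+1>j$ we have $x_{i+1}=\xi_{i+1}\le b_i(\xi)\le b_i(x,u)$, by monotonicity. The same inequalities cover stage 3, and stage 4 follows by symmetry.

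\emph{Step 3: an equilibrium.} Write the path as $(x(t),\upsilon(t))$, where $\upsilon\ge0$. By \eqref{eq:opposite}, $k(x(t))$ vanishes for some $t$. The function $|k(x(t))|-\upsilon(t)$ is nonpositive there and positive at the start. So it vanishes at some point of the path, and $F(x)=0$ at that point. Then $x\in K$, so $|x_1|<R$ and the point belongs to stage 3. Consequently one of the numbers $x_2,\dots,x_n,|k(x)|$ equals $s$.

If $K=\{0\}$, this contradicts $k(0)=0$. For a general $K$, it is a contradiction as soon as $s>\max_K(|x|+|k(x)|)$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $h_i=-\sat_{b_i(x,0)}(x_{i+1})$ for $i<n$, and $h_n=0$. The plant has the form $\dot x_i=F_i(x)$ for $i<n$, $\dot x_n=u$. Suppose that a locally bounded feedback makes $K$ GAS. Let $V$ be a Lyapunov function for its Krasovskii inclusion, as above. Put $k=-\partial_{x_n}V$ and $F=(F_1,\dots,F_{n-1},k)$.

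Suppose that $F(x)=\mu\nabla V(x)$ with $\mu\ge0$ and $x\notin K$. The last component gives $\partial_{x_n}V(x)=0$. Then $\mu|\nabla V(x)|^2=\nabla V(x)\cdot F(x)$ is the derivative of $V$ along any velocity of the inclusion, and so it is negative, which is absurd. Thus the linear homotopy from $F$ to $-\nabla V$ has no zero outside $K$. This gives \eqref{eq:degree}, and \eqref{eq:opposite} follows as before.

Since $\sigma$ avoids $n+1$, the inequalities of Step 2 for $i<n$ use no gain of $u$. So $F_1,\dots,F_{n-1}$ vanish along $x(t)$, and a zero of $k(x(t))$ is a zero of $F$. It lies in $K$, hence in stage 3, and one of its coordinates equals $s$. We conclude as in (b).
\end{proof}

\subsection{Proof of Theorem \ref{tame}}

\begin{proof}[Proof of (a)]
Let $p=\max p_i$, and choose $q>1$ with $q^{n-1}p\le1$. Put $D(s)=\max\{s,s^q\}$ and $\Phi(s)=\min\{s,s^p\}$, so that $\gamma_{i,n+1}\le\Phi$. Enlarge the class of perturbations by setting $\gamma_{ii}=D/2$ for $2\le i\le n$. Assumptions \ref{as:zero} and \ref{as:inf} now hold.

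A nonzero cycle gain is a composition of exactly one $\gamma_{i,n+1}$ and between $1$ and $n-1$ copies of $D/2$. Any composition of $\Phi$ and at most $n-1$ copies of $D$ is at most the identity. Also, $D(ts)\le tD(s)$ and $\Phi(ts)\le t^p\Phi(s)$ for $0\le t\le1$. Hence $g\le2^{-p}<1$, and Theorem \ref{main}(a) applies.
\end{proof}

\begin{proof}[Proof of (b)]
Give $x_j$ the weight $j$, and let $N=2\,n!$. Starting from $V_0=\varphi_0=0$, define
\[
e_j=x_j-\varphi_{j-1},\qquad V_j=V_{j-1}+e_j^{N/j},\qquad \varphi_j=-\lambda_jV_j^{1/N}e_j .
\]
The functions $V_j$ and $\varphi_j$ on $\R^j$ are semialgebraic, and homogeneous of degrees $N$ and $j+1$. The exponents $N/j$ are even, so $V_j$ is positive definite and proper. By induction both functions are $C^1$ away from the origin. They are $C^1$ at the origin too, since their partial derivatives have positive degree.

Consider the chain of length $j$ with input $\varphi_j$ and the single perturbation $|h_1|\le x_1^2$. At nonzero points with $e_j=0$, the worst-case derivative of $V_j$ is negative by induction. The input contributes $-\lambda_j(N/j)V_j^{1/N}e_j^{N/j}$, which is negative where $e_j\neq0$. By compactness of $\{V_j=1\}$ and homogeneity, a large $\lambda_j$ gives $\dot V_j\le-cV_j^{1+1/N}$ with $c>0$.

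For $j=n$, the input-dependent perturbations add at most $\sum_{i<n}|\partial_{x_i}V_n||\varphi_n|^{p_i}$. These terms have degrees $N-i+p_i(n+1)<N+1$. So a large sublevel set of $V_n$ is GAS for every admissible $h$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $k$ be continuous and semialgebraic. Put $r=r(x)=(4|x_n|)^{1/n}$. For $\varsigma=\pm1$, define the semialgebraic sets
\[
P_\varsigma=\{x:\varsigma x_n>0,\ |x_j|\le r^j\text{ for }j<n\},\qquad
\Gamma_\varsigma=\{x\in P_\varsigma:\varsigma k(x)=r^{n+1}/4\}.
\]
The sets $P_\varsigma\cap\{r\ge R\}$ are connected. So one of the following three cases occurs.

\emph{Case 1: $r$ is unbounded on some $\Gamma_\varsigma$.} We use three standard facts \cite{BCR}. An unbounded semialgebraic subset of $[0,\infty)$ contains a half-line. A semialgebraic surjection has a semialgebraic section. A semialgebraic function of one variable has a convergent Puiseux expansion at infinity.

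They give a curve $\xi(r)\in\Gamma_\varsigma$, analytic for large $r$, with $\xi_n=\varsigma r^n/4$. Since $|\xi_j|\le r^j$, the expansions give $\xi_j'(r)=O(r^{j-1})$. Travel along this curve with $\dot r=r^2/n$. Then $\dot x_n=\varsigma r^{n+1}/4=k(x)$. The other equations of \eqref{eq:chain} hold if $h_i$ takes the value
\[
d_i(r)=\xi_i'(r)\,r^2/n-\xi_{i+1}(r)=O(r^{i+1}).
\]
Since $p_i(n+1)>i+1$, there is $R$ such that $|d_i(r)|\le(r^{n+1}/4)^{p_i}\le b_i$ along the curve for $r\ge R$. Set $h_n=0$ and
\[
h_i(x,u)=\sat_{b_i(x,u)}\big(d_i(\max\{r(x),R\})\big),\qquad i<n .
\]
This perturbation is admissible, and the part $r\ge R$ of the curve is an unbounded solution.

\emph{Case 2: for some $\varsigma$ and $R$, $\varsigma k>r^{n+1}/4$ on $P_\varsigma\cap\{r\ge R\}$.} Take $h_{n-1}=-\sat_{b_{n-1}}(x_n)$, and let the other $h_i$ be zero. Since $p_{n-1}(n+1)>n$, we have $|x_n|\le b_{n-1}(x,k(x))$ far out on the half-axis $\{\varsigma t\,\be_n:t>0\}$. There $\dot x_1=\dots=\dot x_{n-1}=0$ and $\varsigma\dot x_n>r^{n+1}/4$. So this half-axis carries an unbounded solution.

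\emph{Case 3: for some $R>0$ and both $\varsigma$, $\varsigma k<r^{n+1}/4$ on $P_\varsigma\cap\{r\ge R\}$.} Take $h_1=x_1^2$, and let the other $h_i$ be zero. On the set
\[
Q=\{x:x_1\ge R,\ |x_j|\le x_1^j/4\text{ for }2\le j\le n\}
\]
we have $\dot x_1\ge\frac34x_1^2$. On the face $|x_j|=x_1^j/4$ we have $\frac{d}{dt}|x_j|\le x_1^{j+1}/4$. For $j<n$ this is the bound on $x_{j+1}$. For $j=n$ it holds because the face lies in $P_1\cup P_{-1}$, with $r=x_1$. On the other hand,
\[
\frac{d}{dt}\frac{x_1^j}{4}\ge\frac{3j}{16}\,x_1^{j+1}>\frac{x_1^{j+1}}{4}\qquad(j\ge2).
\]
So a maximal solution starting in the interior of $Q$ stays there, and $x_1$ is unbounded along it.
\end{proof}

\section{Conclusion}\label{sec:concl}

The estimates of \cite{SAP} on the unmatched perturbation need not be uniform in the input. For sublinear growth, it suffices to check the Lyapunov inequality on the inputs that the bound on the matched perturbation allows it to cancel, and no fixed fraction of this range is enough. For chains satisfying Assumptions \ref{as:zero} and \ref{as:inf}, iterating this step shows that the threshold for robust continuous static stabilization is a loop gain of one. Example \eqref{eq:dz2} shows that a plant at or beyond this threshold may still have a hybrid stabilizer.

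Two cases are not settled here: an unattained loop gain equal to one in Theorem \ref{main}, and critical or mixed exponents in Theorem \ref{tame}. We also give no bound on the steepness of the smooth feedbacks.

\end{document}
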